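# Where the Dots Lead — In the Plane, Every Density-Connectivity Tree Follows the Gradient Flow up to the Sharp minPts Exponent 1/4

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The density-connectivity distance is read off a minimum spanning tree of the mutual reachability graph. This graph has many tied weights, so the tree is far from unique. We determine where its paths go for $n$ independent points from a $C^3$ density in the plane. Let $\mu$ be the minPts parameter and fix $\gamma>0$. If $\mu\le n^{1/4-\gamma}$, then in *all* minimum spanning trees at once, the path from a point to the nondegenerate mode that attracts it converges to its gradient ascent line. The tree behind DBSCAN* thus traces the curves that mean shift is designed to follow. The exponent is sharp: if $n^{1/4}\ll\mu\le n^{1/2-\gamma}$, then any given smooth, strictly uphill curve is followed by *some* minimum spanning tree. The proof develops a near-critical percolation theory for planar DBSCAN core points that is uniform in $\mu$.

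**KEYWORDS:** clustering, density, minimax path, gradient flow, percolation

## 1 INTRODUCTION

A density suggests two kinds of clusters: the components of its level sets [13] and the basins of its gradient flow [8]. DBSCAN* and HDBSCAN [6] aim at the first kind, and mean shift at the second. Beer et al. [4] captured the first kind by an ultrametric, the *density-connectivity distance* (dc-dist), under which DBSCAN*, $k$-center and spectral clustering agree. They left its connection to continuous densities open.

The dc-dist alone cannot see basins. A point that joins two clusters only after they have merged is equally far from both. The spanning tree from which the dc-dist is computed does give this point a path. However, that path depends on sampling noise and on how ties are broken.

We show that in the plane neither matters until $\mu$ reaches $n^{1/4-o(1)}$. A heuristic explains the exponent. A point has $\mu$ neighbors within distance $\varepsilon\approx\sqrt{\mu/n}$, and their core distances have relative spread $\mu^{-1/2}$. By choosing among ties, one can hop to a neighbor whose core distance is smaller by a relative amount of only $\mu^{-3/2}$. Climbing a distance $\varepsilon$ lowers core distances by a relative amount of order $\varepsilon$. Sideways hops are therefore affordable exactly when $\mu^{-3/2}\ll\varepsilon$, that is, when $\mu\gg n^{1/4}$.

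For $C^3$ densities in the plane, we:

- prove that for $\mu\le n^{1/4-\gamma}$ the tree paths to nondegenerate modes converge to gradient lines, however ties are broken. Labels spread from the modes along the tree therefore recover the basins.
- prove that for $n^{1/4}\ll\mu\le n^{1/2-\gamma}$ ties can steer a path along any given smooth, strictly uphill curve.
- establish quasi-multiplicativity and near-critical stability for the percolation of core points, uniformly in $\mu$.

## 2 THE TREES OF THE DC-DIST

**Notation.** $B(x,r)$ is a closed disc and $A(x;a,b)$ is the annulus with radii $a\le b$. The center is omitted when it is the origin. The sample consists of $n$ independent points from a $C^3$ density $f$ on $\mathbb R^2$.

*Definition 2.1. dc-tree.* The core distance $d_{core}(x)$ is the distance from $x$ to its $\mu$-th nearest sample point, counting $x$ itself. The mutual reachability distance is
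$$d_r(x,y)=\max(|x-y|,\,d_{core}(x),\,d_{core}(y)).$$
A *dc-tree* is any minimum spanning tree for $d_r$. The dc-dist of two points is the largest weight on their tree path.

**Theorem 2.2.** *Let $f(x_0)>0$, and let the trajectory $\Gamma_0$ of $\dot x=\nabla f(x)$ from $x_0$ converge to a nondegenerate local maximum $x^*$. Fix $\gamma>0$ and let $1\le\mu\le n^{1/4-\gamma}$. For every $\eta>0$ there is $\rho>0$ such that the following holds with probability tending to one. In every dc-tree, every path from a sample point in $B(x_0,\rho)$ to a sample point in $B(x^*,\rho)$ is within Hausdorff distance $\eta$ of $\Gamma_0$.*

**Theorem 2.3.** *Fix $\gamma>0$, and let $\mu/n^{1/4}\to\infty$ and $\mu\le n^{1/2-\gamma}$. Let $\Gamma:[0,1]\to\{f>0\}$ be a $C^2$ curve with $(f\circ\Gamma)'>0$. With probability tending to one, some dc-tree has a path within Hausdorff distance $o(1)$ of $\Gamma$ whose ends are within $o(1)$ of $\Gamma(0)$ and $\Gamma(1)$.*

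Bending an arc of $\Gamma_0$ slightly shows that the conclusion of Theorem 2.2 fails in the second range whenever $x_0\neq x^*$.

**Corollary 2.4.** *Let $\mu\le n^{1/4-\gamma}$, and let $f$ have finitely many local maxima in $\{f>0\}$, all nondegenerate. Take as seeds the sample points within a small fixed distance of these modes, and fix a compact subset of one basin. With probability tending to one, every minimum spanning forest for $d_r$ rooted at the seeds attaches all sample points of this subset to their own mode.*

**Conventions.** Constants $c,C$ do not depend on $n$ or $\mu$. We write $a\lesssim b$ for $a\le n^{o(1)}b$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is below every power of $n$. We prove all three results w.o.p. for a Poisson process of intensity $nf$. This suffices, because that process has exactly $n$ points with probability of order $n^{-1/2}$. We use the FKG and BK inequalities and the Mecke formula for Poisson processes [17, 20].

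## 3 STEERING THE TREE WITH TIES

**Lemma 3.1.** *If $v_1,v_2,\dots$ have strictly decreasing core distances and $|v_i-v_{i+1}|\le d_{core}(v_i)$, then they form a path in some dc-tree.*

*Proof.* The edge $v_iv_{i+1}$ has weight $d_{core}(v_i)$, and no edge at $v_i$ is lighter. Lower the weights of these edges by the same tiny amount. Then $v_iv_{i+1}$ is the unique lightest edge at $v_i$. A minimum spanning tree for the new weights contains the path and is a dc-tree. □

**Lemma 3.2.** *Let $\mu\to\infty$ and $\mu^{-3/2}\ll\vartheta\ll\mu^{-1}$. Consider a Poisson process of intensity $(\mu/\pi)(1+o(\mu^{-1/2}))$ on bounded sets. For each $\eta>0$ there is $R$ such that, for each fixed $k_1$ and large $\mu$, the following has probability at least $1-\eta$. There is a set $Z$, made of a circuit around the origin in $A(R,2R)$ and a path crossing $A(R/4,4R)$, such that for all $z\in Z$ and $k\le k_1$, some point in $B(z,1/4)$ has core distance in $(1-k\vartheta,\,1-(k-1)\vartheta]$.*

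*Proof.* Let $\phi_\mu(y)$ be the number of points in $B(y,1)$, minus $\mu$, divided by $\sqrt\mu$. Its finite-dimensional distributions converge to those of a continuous Gaussian field $\phi$, which is white noise convolved with $\pi^{-1/2}1_{B(1)}$.

*Sign changes percolate.* Let $\bar\phi$ be the average of $\phi$ against a smooth radial probability density supported in $B(1/20)$. Then $\bar\phi$ is white noise convolved with a smooth, radial, nonnegative, compactly supported kernel. For such fields, Muirhead and Vanneuville [21] prove that there is $c>0$ such that $\{\bar\phi\ge-R^{-c}\}$ crosses the $R$-fold dilation of any fixed rectangle with probability tending to one. So, with probability tending to one, all components of $\{|\bar\phi|>R^{-c}\}$ in $B(5R)$ have diameter below $R/100$.

Suppose $|\bar\phi(z)|\le R^{-c}$ and $\phi$ does not take both signs in $B(z,1/20)$. Then $\phi$ has $L^1$ norm $O(R^{-c})$ on a square of a fixed grid. For a given square this has probability $O(R^{-cj})$ for every $j$, because the averages of $\phi$ over $j$ translates of a small disc form a nondegenerate Gaussian vector. Hence, with probability tending to one, there is a set $Z$ of the required shape such that $\phi$ takes both signs within $1/20$ of each of its points.

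*Sign changes give local time.* For an open square $Q$ of side $1/6$, let
$$Y_a(Q)=\frac1{2a}\int_Q1\{|\phi|\le a\}.$$
The density $\varrho(y,y')$ of $(\phi(y),\phi(y'))$ at $(0,0)$ is $O(|y-y'|^{-1/2})$. So $Y_a(Q)$ converges in $L^2$ to some $Y(Q)$ as $a\to0$.

Near zero, the covariance of $\phi$ along a line is $-2|x|/\pi$ plus a $C^2$ function. Shepp's criterion [26] says that a centered Gaussian process with covariance $\sigma^2\min(s,t)-\int_0^s\int_0^tH$ is equivalent to $\sigma$ times Brownian motion if $\|H\|_{L^2}<\sigma^2$. It applies to the increments of $\phi$ on short segments. Brownian local time is positive throughout the interior of the range [25].

If $\phi$ takes both signs in $Q$, it does so on a family of short horizontal or vertical segments of positive measure. By Fubini's theorem and Fatou's lemma, $Y(Q)>0$ almost surely on this event.

*Local time gives sample points.* Let $X_k(Q)$ count the points $v\in Q$ with exactly $\mu-1$ points in $B(v,1-k\vartheta)$ and exactly one in the surrounding ring of width $\vartheta$. Put $\kappa=2\mu^{3/2}\vartheta/\pi\to\infty$. Define $Y_{\mu,a}$ as $Y_a$, with $\phi_\mu$ in place of $\phi$.

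By the Mecke formula and the local limit theorem for Poisson variables, the three moments
$$E(X_k/\kappa)^2,\qquad E(X_kY_{\mu,a})/\kappa,\qquad EY_{\mu,a}^2$$
tend to $\iint_{Q^2}\varrho$ as $\mu\to\infty$ and then $a\to0$. Dominated convergence applies because the counts around $y$ and $y'$ take two given values with probability $O(\mu^{-1}|y-y'|^{-1/2})$. To see this, expose the points of one disc and then those in the rest of the other.

There are three exceptional kinds of pairs in $EX_k^2$. Equal points, and points in each other's rings, contribute $O(\kappa)$. Pairs that share their ring point contribute $O(\mu^2\vartheta^2)$. These terms are $o(\kappa^2)$.

For fixed $a$, the joint moments of the bounded variables $Y_{\mu,a}(Q)$ converge to those of the $Y_a(Q)$. Thus $X_k(Q)/\kappa\to Y(Q)$ in law, jointly over finitely many $k$ and $Q$. Now choose finitely many squares such that each disc of radius $1/20$ in $B(5R)$ lies in one of them. □

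*Proof of Theorem 2.3.* Choose $\vartheta$ with $\mu^{-3/2}\ll\vartheta\ll\min(\mu^{-1},\sqrt{\mu/n})$. Place points $x_i$ along $\Gamma$ at spacing $R\varepsilon_i/4$, where $\pi nf(x_i)\varepsilon_i^2=\mu$. Through each $x_i$ put a transversal column of $\log^2n$ sites with the same spacing.

Call a site of column $i$ good if the event of Lemma 3.2 holds around it at scale $\varepsilon_i$, with $k_1=CR^2$. The lemma applies because $\sqrt\mu\,\varepsilon_i\log^2n\to0$. The range of dependence between sites is bounded independently of $R$. For small $\eta$, the Peierls argument for oriented percolation gives w.o.p. a sequence of good sites, one in each column, that moves by at most one row per step.

The sets $Z$ of consecutive sites intersect. Walk along each of them to the next intersection in at most $k_1$ steps of length at most $\varepsilon_i/4$. At step $k$, pick a nearby point from the $k$-th window of core distances. The hops have length at most $(3/4+o(1))\varepsilon_i$. The core distances decrease within each column. They also decrease between columns, because $1-\varepsilon_{i+1}/\varepsilon_i\ge c\sqrt{\mu/n}\gg k_1\vartheta$. Lemma 3.1 finishes the proof. □

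## 4 PERCOLATION OF CORE POINTS

### 4.1 The critical window

For a point set $\omega$, let $G(\omega,\varepsilon)$ be the graph on the points with core distance at most $\varepsilon$, joined when they are within distance $\varepsilon$. The discs of radius $\varepsilon/2$ around its vertices form the *occupied* set, whose components are the clusters. The complement is *vacant*. We call these the two colors.

The *model with parameter $u$* has $\varepsilon=1$ and Poisson intensity
$$\lambda(u)=(\mu/\pi)\,e^{u/\sqrt\mu}.$$
We have $|\pi\lambda-\mu|\ge|u|\sqrt{\pi\lambda}$, and $\pi\lambda\ge u^2/2$ for $u>0$. By the Vapnik–Chervonenkis bound, the largest deviation of a disc count in a bounded region has expectation $O(\sqrt\lambda)$. So, uniformly in $\mu$, a fixed disc is occupied with probability tending to one as $u\to\infty$, and vacant with probability tending to one as $u\to-\infty$.

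Fix a small absolute constant $c_0$. Let $I(R)$ be the set of $u$ such that, for all $s\in[10,R]$, each color crosses a $3s\times s$ rectangle the long way with probability at most $1-c_0$. The model has finite range, so the Peierls argument gives the following. If $u$ is above $I(R)$, then
$$\Pr(\text{a vacant path joins a given unit disc to distance }D)\le Ce^{-cD/R}.\tag{1}$$
The same holds for occupied paths if $u$ is below $I(R)$. The two cases exclude each other. Hence the $I(R)$ are nested, nonempty, closed intervals, bounded uniformly in $\mu$. Fix $u_c$ in their intersection.

Köhler-Schindler and Tassion [16] prove that, for positively associated bond percolation with the symmetries of $\mathbb Z^2$, a lower bound for crossing a rectangle the short way gives one for the long way. The new bound depends only on the old one and the aspect ratio. Apply this to each color on a lattice of vanishing mesh. For $u\in I(R)$, both colors then cross rectangles of bounded aspect ratio with probability at least $c$, at all scales from $10$ to $O(R)$. We refer to this as RSW.

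Let $p_k^u(a,b)$ be the probability that at least $k$ occupied components of $A(a,b)$ cross this annulus. Crossing conditions are vacuous when $b\le a$.

**Lemma 4.1.** *There are absolute constants $s_0\ge1000$ and $\alpha>0$ such that, for $u\in I(R)$ and $s_0\le a\le s\le b\le R$:*

1. *$p_2^u(a,b)\ge c\,p_2^u(a,s)\,p_2^u(s,b)$.*
2. *$p_2^u(a,b)\ge c(a/b)^{2-\alpha}$.*
3. *$p_3^u(a,b)\le C(a/b)^2$.*
4. *The probability of an occupied left-right crossing of a square of side $10R$ has $u$-derivative at least $cR^2p_2^u(s_0,R)$.*

The proof is in Appendix A. Write $p=p_2^{u_c}$ and $\psi(R)=R^2p(s_0,R)$. Then
$$c(b/a)^\alpha\le\psi(b)/\psi(a)\le(b/a)^2.\tag{2}$$

### 4.2 Changing the parameters

*Definition 4.2. Sandwich.* The sandwich with center $u$ and width $W\le1/10$ consists of Poisson processes $\omega^-\subset\omega^+$ of intensities $\lambda(u-W)$ and $\lambda(u+W)$, with the graphs $G^\pm=G(\omega^\pm,e^{\pm W/(2\sqrt\mu)})$. A model lies *in the sandwich* if its point set and radius lie between these.

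- The graph $\hat G$ is $G^-$ together with *halo edges*, which join each vertex of $G^+$ to the vertices of $G^-$ within distance $1/3$. Halo edges merge no clusters of a model in the sandwich.
- An edge $xy$ of $G^+$ is *certain* if a path of $G^-$ in $B(x,20)$ joins a point within $1/3$ of $x$ to a point within $1/3$ of $y$.
- A site $z\in\mathbb Z^2$ is *uncertain* if $B(z,5)$ contains an edge of $G^+$ that is not certain. Let $\chi$ be the probability of this event.
- $M_k(z;a,b)$ is the event that some graph between $\hat G$ and $G^+$, restricted to $A(z;a,b)$, has $k$ crossing components. Its probability is $q_k(a,b)$.
- A site $y$ is *active for $z$* if it is uncertain and $M_2(y;s_0,|y-z|/4)$ holds.

**Lemma 4.3.** *If $\lambda(u)\le C\mu\log^2n$ and $W\ge n^{-2}$, then $\chi\lesssim W$.*

*Proof.* We may assume $W\ll1/\log n$. Tile $B(z,10)$ by squares of side $1/5$. Let the *state* record which squares contain core points and which of them are connected within the tiling. If $z$ is uncertain, then $G^-$ and $G^+$ have different states. This remains true if the tiling is dilated by a factor $1+o(1)$.

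Increase the intensity and the radius along $(\lambda(u+v),e^{v/(2\sqrt\mu)})$ for $0\le v\le1/\log n$. The state changes $O(1)$ times. So on some interval $[v-W,v+W]$ it changes with probability $O(W\log n)$. After a dilation, this bounds the probability of uncertainty for the center $u+2v$.

On a bounded region, the likelihood ratio between the centers $u$ and $u+2v$ has bounded moments of all orders, since $\lambda v^2/\mu=O(1)$. Hölder's inequality gives the claim. □

**Lemma 4.4.** *Let $s_0\le a<b/16$, and suppose no site of $A(z;2a,b/2)$ is active for $z$.*

1. *Each $G^+$-path crossing $A(z;a,b)$ is joined, by $\hat G$ within this annulus, to a $G^-$-path crossing $A(z;3a,b/3)$.*
2. *If $M_k(z;a,b)$ holds, then every model in the sandwich has $k$ occupied components crossing $A(z;4a,b/4)$.*

*Proof.* Work in $A(z;a,b)$. Call an edge outside $\hat G$ a *middle edge* if its nearest site is in $A(z;2a,b/2)$.

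For (1), take the path together with the components of $\hat G$ that it meets. Delete its middle edges one at a time. Suppose a deletion destroys the last crossing. Then the ends of the deleted edge lie in different components, and both components reach the boundary. So the edge is not certain, and its site is active. This is excluded, so a crossing survives. Its halo vertices can be skipped.

For (2), start from a graph witnessing $M_k$ and add all middle edges one at a time. For the same reason, no two crossing components merge. By (1), each of them contains a $G^-$-crossing of the smaller annulus. □

**Lemma 4.5.** *Consider a sandwich with center $u_c$, and suppose $\chi\psi(m)$ is below a small absolute constant. For $s_0\le a\le b\le m$ and $|u-u_c|\le W$,*
$$q_2(a,b)\le Cp(a,b),\qquad q_k(a,b)\le p_k^u(4a,b/4)+C\chi\psi(b)\,p(a,b)\quad(k=2,3).$$

*Proof.* Lemma 4.4 and the independence of disjoint regions give
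$$q_k(a,b)\le p_k^u(4a,b/4)+\sum_{2a\le|y|\le b/2}\chi\;q_2(s_0,|y|/4)\;q_2(a,|y|/2)\;q_2(2|y|,b).$$
We prove $q_2\le Dp$ by induction on $b$ and then on $b/a$. By Lemma 4.1 and (2), the induction hypothesis bounds the sum by $CD^3\chi\psi(b)p(a,b)$. With $u=u_c$, the induction closes for a large constant $D$. The same bound on the sum gives the second claim. □

**Lemma 4.6.** *$|I(R)|\lesssim1/\psi(R)$ for $s_0\le R\le n$.*

*Proof.* Fix $\beta>0$. Since $I(R)$ is bounded, we may assume $\psi(R)\ge n^{2\beta}$. Suppose $I(R)$ contains an interval of length $W=n^\beta/\psi(R)$ with endpoint $u_c$.

By Lemma 4.3, there is $m\le R$ with $W\psi(m)=n^{-o(1)}$ to which Lemma 4.5 applies. We have $q_2(2s_0,m/2)\ge p(s_0,m)$. Lemma 4.5 therefore gives $p_2^u(8s_0,m/8)\ge cp(s_0,m)$ throughout the interval.

By Lemma 4.1, the crossing probability in part (4) then increases by at least $cW(R/m)^\alpha\psi(m)$. This is at most one, so $R\lesssim m$. Then (2) gives $W\psi(R)\lesssim1$, a contradiction. □

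## 5 PONDS AND ROUTES

We now work under the assumptions of Theorem 2.2.

### 5.1 Scales

Multiply all lengths by $N=\sqrt{n/\mu}$. The *level* of a radius or edge weight $\varepsilon$ is $\theta=2\sqrt\mu\log\varepsilon$. Put $F=\sqrt\mu\log(\pi f)$. At level $\theta$, after rescaling the radius to one, the local parameter is $u=F+\theta$. The curve $u=u_c$ is the *front* of $\theta$.

Choose $\theta_*$ whose front bounds a small region $\mathcal C$ around $x^*$, of size independent of $n$ in the original units. We work in a fixed small neighborhood $\mathcal U$ of $\Gamma_0\cup\mathcal C$. With $g=\mu/\sqrt n$, we have $|\nabla F|\le Cg$ and $|\nabla^2F|\le Cg^2$ in $\mathcal U$, and $|\nabla F|\ge cg$ outside $\mathcal C$. W.o.p. all of $\mathcal U$ is occupied at radius $\log n$, so larger radii never matter.

Choose $L$ with $L\psi(L)\asymp1/g$, and put $w=gL\asymp1/\psi(L)$. By (2), $L$ and $1/w$ exceed fixed positive powers of $n$, and $g\le Cw^{3/2}$. The hypothesis on $\mu$ says that
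$$\mu g\le n^{-2\gamma}.\tag{3}$$

Let $\Lambda=L^{1/k_0}$. Below we choose finitely many lengths $L\Lambda^j$ and level differences $w\Lambda^j$. By (2), the exponents $j$ can be bounded independently of $k_0$. We fix the integer $k_0$ last. It is taken so large that all these powers of $\Lambda$ are negligible against $L$, $w^{-1/4}$ and $1/(\mu g)$.

### 5.2 Ponds are small

Let $\ell_0=L\Lambda$. Apply (1) and Lemma 4.6 on a fine grid of levels. W.o.p., for all $\theta\ge\theta_*$, there is no occupied path of diameter $\ell_0$ where $u\le u_c-g\ell_0$. There is also no such vacant path where $u\ge u_c+g\ell_0$. The latter region therefore contains a connected occupied *mesh* of spacing $O(\ell_0)$. Fix a *root* $o$ near $x^*$ in the mesh of level $\theta_*$.

**Lemma 5.1.** *There is $\ell_1=L\Lambda^{O(1)}$ such that w.o.p., at every level $\theta\ge\theta_*$, every occupied path of diameter $\ell_1$ in $\mathcal U$ is joined to the mesh within distance $\ell_1$.*

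*Proof.* We need only consider paths that stay within $O(\ell_0)$ of the front. Let $s=L/\Lambda$. Fix an interval of levels of length $gs$ and a point $z$ on one of its fronts. Take two half-planes parallel to the front, at distance $Cs$ on either side of $z$. Within distance $O(\ell_0)$ of $z$, the sample dominates the critical model in the upper half-plane and is dominated by it in the lower one.

In a critical half-plane, let $a(k)$ be the probability that a given color joins a boundary segment of length $s$ to height $ks$. We claim that $ka(k)\to\infty$, uniformly in $s$ and $\mu$. Let $Z$ count the segments with this property among $k$ consecutive ones. By RSW,
$$c\le\Pr(Z>0)=\sum_i a(k)\,E[1/Z\mid\text{segment }i\text{ is joined}].$$
By FKG, given that segment $i$ is joined, it is surrounded by half-circuits at $c\log k$ scales with probability tending to one. Then $Z\ge c\log k$, which proves the claim.

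Call $z$ a *gate* if an occupied path runs from $B(z,Cs)$ up to the mesh, a vacant path runs from this disc down to depth $C\ell_0$, and $M_3(z;2Cs,ks/4)$ fails. Here the sandwich has width $O(gks)$.

Extending the two paths beyond radius $ks/2$ costs a factor $\Lambda^{-O(1)}$, and the extension is independent of $M_3$. By Lemmas 4.1 and 4.5, $\Pr(M_3)\le Ck^{-2}+o(1)$. For a large constant $k$, this is much smaller than the product of the two half-plane probabilities. So $z$ is a gate with probability $\Lambda^{-O(1)}$.

Points at distance $C\ell_0$ behave independently. Hence, for suitable $\ell_1$, w.o.p. every stretch of front of length $\ell_1/4$ contains a gate. A path passing a gate must cross $B(z,Cs)$. If it is not locally joined to the upward path, its two ends and the upward path witness $M_3$. □

### 5.3 Routes stay near the front

Let $\tau(v)$ be the level of the dc-dist from $v$ to $o$. The *pond* of $v$ is its component under edges of level below $\tau(v)$. Ponds partition the sample, and the straight edges of different ponds do not intersect. By Lemma 5.1, ponds have diameter at most $\ell_1$.

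A *route* is a path on which $\tau$ does not increase and each edge has level at most the $\tau$ of its first endpoint. Every dc-tree path to $o$ is a route. We follow routes only while they are in $\mathcal U$ and $\tau>\theta_*$.

A *stage* is a maximal part of a route on which $\tau$ has a constant value $\theta$. Interpoint distances are almost surely distinct. So all edges of level $\theta$ touch a single pair of points, whose distance has level $\theta$. We call the site nearest to this pair the *outlet*. Every pond of level $\theta$ is adjacent to this pair, and so is the root's cluster just below level $\theta$. The *size* of a stage is the largest distance of its vertices from its outlet. Up to a few edge lengths, the size bounds the distance from the previous outlet.

An outlet $z$ of level $\theta$ satisfies local conditions:

- It is a *$1$-candidate*: $\theta$ is the level of a nearby core distance, or of a nearby edge between two locally unconnected core points.
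- If its stage has size at least $s\ge\Lambda$, it is an *$s$-candidate*: two clusters of $B(z,s/2)$ that reach its boundary are joined near $z$ at level $\theta$.

Let $J$ be an interval with $|J|\ge g$. The probabilities that a given site is a candidate at some level in $J$ satisfy
$$\Pr(1\text{-candidate})\lesssim\mu|J|,\qquad\Pr(s\text{-candidate})\lesssim|J|\,p(s_0,s),\tag{4}$$
where the second bound assumes $s\le L$ and $|J|\psi(s)\lesssim1$.

To prove (4), note that a given point has its core distance in $J$ with probability $\lesssim|J|$. This holds because a Poisson variable equals $\mu-2$ with probability $O(\mu^{-1/2})$. A merger of two clusters makes $z$ uncertain in a sandwich of width $\lesssim|J|$, which has probability $\lesssim|J|$ by Lemma 4.3.

Independently, an $s$-candidate needs two crossing clusters in the surrounding annulus. By (1) and Lemma 4.6, this is overwhelmingly unlikely unless $|u-u_c|\lesssim1/\psi(s)$ there. In that case Lemma 4.5 applies up to radius $sn^{-o(1)}$ and gives the factor $p(s_0,s)$.

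The next lemma is where the exponent $1/4$ enters.

**Lemma 5.2.** *Let $b\le L$ be a power of $\Lambda$, and let $\Delta\ge gb$ satisfy $\Delta\psi(b)\le\Lambda^{-8}$ and $\mu\Delta/b\le\Lambda^{-8}$. W.o.p., whenever two outlets of a route are at least $20\Lambda b$ apart and their levels differ by at most $\Delta$, some stage after the first and up to the second has size above $b$.*

*Proof.* A *chain* is a sequence of candidates with decreasing levels in which each $s$-candidate is within $2\max(s,\Lambda)$ of its predecessor. The outlets of a route form a chain.

Put $\Delta_k=(\Delta/b)(\Lambda/100)^k$. Let $E_k$ be the event that a chain with all $s\le\Lambda^k$, and with levels in a given interval of length $\Delta_k$, crosses a given annulus $A(x;\Lambda^k,10\Lambda^k)$. We show that $\Pr(E_k)\le\Lambda^{-4}$ while $\Lambda^k\le b$. For $k=1$, (4) gives $\Pr(E_1)\lesssim\Lambda^2\mu\Delta_1\le\Lambda^{-5}$.

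Consider $E_{k+1}$. If $\Lambda^{k+1}\le b$, a candidate with $s>\Lambda^k$ is available with probability $\lesssim\Lambda^2\Delta\psi(b)\le\Lambda^{-6}$.

A chain without such a candidate contains $\Lambda/5$ successive subchains that cross well-separated annuli of scale $\Lambda^k$. At least half of them use a level range of at most $\Delta_k/10$. For each, there are $O(\Lambda^2)$ choices of annulus and $O(\Lambda)$ choices of level interval. By independence, such a chain has probability at most
$$(C\Lambda^3\Lambda^{-4})^{\Lambda/10}.$$
This completes the induction. The last bound, applied with $\Lambda^k=b$, proves the lemma. □

Choose $b_1\le L\Lambda^{-2}$ with $w\psi(b_1)\le\Lambda^{-8}$. By (3), Lemma 5.2 applies to $(b_1,w)$. Put
$$V=\Lambda\big(1/\psi(b_1)+g\ell_1\big),\qquad\ell=\Lambda V/g.$$
The *excess* of a vertex or outlet is $F+\tau-u_c$.

**Lemma 5.3.** *There is $K=\Lambda^{O(1)}$ such that w.o.p. every route travels a distance $o(N)$ before its excess is first at most $V$. From then on:*

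1. *the excess has absolute value $O(V)$;*
2. *every part of diameter $\ell$ contains a stage of size above $b_1$;*
3. *$|v-v'|\le K(\ell+|\tau(v)-\tau(v')|/g)$ for any two of its vertices.*

*Proof.* The excess is at least $-Cg\ell_0$, since a long occupied path of level $\tau(v)$ starts at $v$.

An outlet with excess at least $V$ has a stage of size at most $b_1$. Otherwise a vacant path of diameter $b_1/4$ would lie nearby, contrary to (1) and Lemma 4.6.

Along stages of size at most $b_1$, each displacement by $20\Lambda b_1$ lowers $\tau$ by at least $w$ and changes $F$ by $O(w/\Lambda)$. So it lowers the excess by at least $w/2$. This gives (1) and (2). The initial excess is $O(\sqrt\mu\log n)$, so the initial displacement is $O(N\log n/\Lambda)$.

For (3), use (4) to choose $\Delta'=w\Lambda^{-O(1)}$ so that a disc of radius $10\ell$ contains a $b_1$-candidate in a given interval of length $\Delta'$ with probability at most $\Lambda^{-3}$. By part (2), a route that travels a distance $\Lambda\ell$ within this interval meets $\Lambda/100$ such candidates in well-separated discs. This has probability at most $(C/\Lambda)^{\Lambda/100}$. Take $K=C\Lambda g\ell/\Delta'$. □

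## 6 CONNECTING THE TREE TO THE GRADIENT FLOW

If $F$ were linear, reflection symmetry would give a route with no mean sideways displacement. We show that such a route yields a barrier for all routes of the true sample.

### 6.1 Two models in one box

Put $h=\Lambda K\ell$, and cut $\mathcal U\setminus\mathcal C$ into slabs on which $F$ increases by $gh$. Fix a rectangle $\mathcal B$ of width $CKh$ whose axis follows the gradient at its center. It spans one slab except for margins of height $\ell$.

Let $\omega$ be the sample in $\mathcal B$. Let $\omega'$ be the process obtained by replacing $F$ with its linearization at the center. We construct both by thinning one marked Poisson process. The two versions of $F$ differ by $O(g^2K^2h^2)$, which is less than $\delta:=w^{3/2}$. Section 5 also applies to $\omega'$, with a root in its mesh near the top of $\mathcal B$.

Let $\mathcal J$ be the interval of levels whose fronts stay at distance $\ell$ from the top and bottom of $\mathcal B$. At these levels, both models lie in one sandwich with center $u_c$ and width $W=Cgh$. We consider only outlets at distance at least $5\ell$ from the boundary of $\mathcal B$.

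Cut $\mathcal J$ into intervals $J_i$ of length about $\delta$, and put
$$G_i^-=G(\omega\cap\omega')\text{ at level }\min J_i,\qquad G_i^+=G(\omega\cup\omega')\text{ at level }\max J_i.$$

Choose $m\le b_1/10$ with $W\psi(m)\le1/\Lambda$. We next choose $m_1\ll m$ and then $b\ll m_1$, and put $r=100\Lambda b$. A site $z$ is *important* if it is uncertain and $M_2(z;s_0,m)$ holds. It is *$i$-critical* if it is uncertain for the pair $G_i^\pm$ and $M_2(z;s_0,b/4)$ holds.

**Lemma 6.1.** *We can choose $m_1,b=L\Lambda^{-O(1)}$ so that Lemma 5.2 applies to $(b,W)$ and, with probability at least $1-1/(K\Lambda)$:*

*(a) If $z$ is important, then $M_3(z;30r,m_1/300)$ fails, and no uncertain $y\in A(z;b,m_1)$ satisfies $M_2(y;s_0,|y-z|/\Lambda^2)$.*

*(b) For each $i$, any two $i$-critical sites are within distance $b$. For the first and last $i$ there are none.*

*Proof.* Use independence of disjoint regions and Lemmas 4.1, 4.3 and 4.5. The expected number of sites violating (a) is
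$$\lesssim(Kh/m)^2\,W\psi(m)\,\big[(r/m_1)^\alpha+\Lambda^4W\psi(m_1)\big].$$
By (2), this is small enough if we first decrease $m_1$ and then $b$. Lemma 5.2 applies by (3).

Since $g\le C\delta$, a site is $i$-critical with probability $\lesssim\delta\,p(s_0,b/4)$. So for each $i$, the expected number of $i$-critical sites is $\Lambda^{O(1)}\delta/w$. Sites more than $b$ apart are independent, and there are $O(W/\delta)$ intervals. Hence (b) fails with probability at most $\Lambda^{O(1)}w^{1/2}$. □

Assume (a) and (b) until the end of Section 6.2. Call a set *long* if its diameter is at least $m_1/10$.

Let $z$ be important. Lemma 4.4(1) gives two $G^-$-paths $D_1,D_2$ that cross $A(z;2b,m_1/3)$ and are not joined in this annulus. Apply the same lemma to $A(z;10r,m_1/100)$ and use the failure of $M_3$. We obtain:

**(Q)** *In any model in the sandwich, every long cluster that meets $B(z,10r)$ contains $D_1$ or $D_2$.*

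### 6.2 Neither ties nor curvature matter

Suppose a long pond $P$ of either model has its outlet within $3b$ of an important site $z$. Label the paths so that $D_1\subset P$. By (Q), the root's cluster just below the level of $P$ contains $D_2$. So the pond $P^+$ containing $D_2$ has a lower level. We call it the *successor* of $P$. Again by (Q),
$$\text{the root's cluster just below the level of }P^+\text{ avoids }B(z,10r).\tag{5}$$

**Lemma 6.2.** *Every route with a stage at the level of $P$ later enters $P^+$. Its outlets in between lie in $B(z,r)$.*

*Proof.* Let $y$ be the first later outlet outside $B(z,r)$. Its stage starts in $B(z,2r)$. By (5), its level is at least that of $P^+$.

Apply Lemma 5.2 from the last earlier outlet in $B(z,r/2)$. It gives a later stage of size above $b$, no later than $y$. If $|y-z|\le4r$, the outlet of this stage violates (a). If $4r<|y-z|\le m_1$, the stage of $y$ has size at least $|y-z|/2$, so $y$ violates (a).

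Thus $|y-z|>m_1$, and the stage of $y$ starts in a long pond. By (Q), this pond is $P^+$. □

**Lemma 6.3.** *After a stage of size above $b_1$, a route passes through long ponds $P_1,P_2,\dots$ with $P_{j+1}=P_j^+$, and all their outlets $z_j$ are important.*

*Proof.* The given stage contains a pond $P_1$ of diameter above $4m$. This pond and the root's cluster make $z_1$ important.

Suppose $z_1,\dots,z_j$ are important. The site $z_{j+1}$ is uncertain, since two clusters merge there. Take the graph just below the level of $P_{j+1}$, and let $S$ be its root cluster. Add all halo edges, and add the route from $P_1$ to $P_{j+1}$.

We claim that this does not join $P_{j+1}$ to $S$. No vertex of this part of the route lies in $S$. So a connection would need a route vertex $x$ within $1/3$ of $S$. By (5), $x$ lies outside all $B(z_i,10r)$ with $i\le j$. By Lemma 6.2, it is then far from its outlet, so its pond is not a singleton. Thus $x$ is a core point, adjacent to $S$, at a level below $\tau(x)$. This contradicts the definition of $\tau$.

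Both components reach distance $m$ from $z_{j+1}$, so this site is important. □

**Lemma 6.4.** *Let $P'$ be a long pond of $\omega'$ with important outlet $z$ and $D_1\subset P'$. Let $D$ be any long $G^-$-path in $P'$. Then the $\omega$-pond of $D$ contains $D_1$ and has its outlet within $3b$ of $z$.*

*Proof.* Let $T$ be a long path near the top of $\mathcal B$ in the mesh of $\omega\cap\omega'$ at level $\min\mathcal J$. It belongs to both root clusters.

Let $J_{i'}$ contain the level of $P'$. Let $J_i$ be the interval nearest to the level of the $\omega$-pond of $D$. Write $j\le j'$ for $i,i'$ in increasing order. Then $D$ and $T$ are joined in $G_j^+$ but not in $G_{j'}^-$.

Add a joining path to $G_{j'}^-$, together with the halo edges from $G^+$ to $G_{j'}^-$. Delete added path edges as long as $D$ and $T$ stay joined. At least one remains. Each remaining edge is a bridge between two long sets, so its site is both $j$-critical and $j'$-critical.

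By (b), the level of the $\omega$-pond therefore lies in $J_i$. Its outlet is $i$-critical, and $z$ is $i'$-critical. So all $j$-critical and $j'$-critical sites, including this outlet, lie within $2b$ of $z$.

Repeat the deletion with $G_j^-$ in place of $G_{j'}^-$. The first and last bridges show that the $G_j^-$-clusters of $D$ and of $T$ both meet $B(z,3b)$. By (Q), they contain one each of $D_1,D_2$. The cluster of $T$ cannot contain $D_1$, because in $\omega'$ the path $D_1$ reaches the root only at the level of $P'$. Hence $D$ and $D_1$ are joined in $G_j^-$, and they lie in the same $\omega$-pond. □

### 6.3 The barrier

*Proof of Theorem 2.2.* Choose a $C^2$ function $Y$ on a tube around $\Gamma_0\setminus\mathcal C$ that is constant on gradient lines, vanishes on $\Gamma_0$, and satisfies $|\nabla Y|\asymp1$. We picture $Y$ as increasing to the right. On a box $\mathcal B$, it differs by $O(K^2h^2/N)=o(\ell)$ from an affine function of the horizontal coordinate.

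*One slab.* Choose a route of $\omega'$ that starts with excess at most $V$ near the axis, $10\ell$ above the bottom. Stop it $10\ell$ below the top. Make all choices, including the root, by randomized rules that commute with reflection in the axis. Its horizontal displacement has a symmetric law and is w.o.p. $O(Kh)$.

On the event of Lemma 6.1, Lemmas 5.3(2) and 6.3 give this route a sequence of ponds with important outlets $z_j$. Lemma 6.4 turns them into ponds $P_j$ of $\omega$. Applying it with $D=D_2(z_j)$ shows that $P_{j+1}=P_j^+$. Hence
$$\Xi=\bigcup_j\big(P_j\cup B(z_j,r)\big),$$
with the edges of the ponds drawn as segments, is connected. It stays within $O(\ell)$ of the chosen route.

Any route of $\omega$ through the box defines a similar connected set. Suppose the two sets meet. Then they share a pond: different ponds do not intersect, and (Q) handles the discs. By Lemma 6.2, the route then visits all later $P_j$. If the sets do not meet, they keep their left-right order. In both cases, a route that starts to the left of $\Xi$ ends at most $O(K\ell)$ to the right of the end of $\Xi$, by Lemma 5.3(3).

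Given an integer $y$, place the axis of $\mathcal B$ at $Y=y+CK\ell$. Define an integer $\xi(y)$ as follows. On the event of Lemma 6.1, it is the displacement of the chosen route in units of $Y$, truncated at $\pm CKh$, plus $C'K\ell$, rounded up. Otherwise it is $\lceil C'Kh\rceil$. Then $\xi(y)$ depends only on randomness inside the slab, and
$$|\xi(y)|\le CKh,\qquad E\,\xi(y)\le CK\ell+\frac{CKh}{K\Lambda}=O(h/\Lambda).$$
W.o.p., for all slabs and all $y$, every route that enters the slab with $Y\le y$ and has finished its initial phase enters the next slab with $Y\le y+\xi(y)$. Lemma 5.3(3) covers the margins and the routes that enter far to the left of the axis.

*All slabs.* Iterate $y_{k+1}=y_k+\xi_k(y_k)$ through the $O(N/h)$ slabs. The slabs are independent, so the total drift is $O(N/\Lambda)$. By Azuma's inequality, a further increase by $\eta'N$ has probability at most $\exp(-c\eta'^2N/(K^2h))$. This is overwhelmingly small, since $h/N\le gh=w\Lambda^{O(1)}$. The mirrored argument bounds $Y$ from below.

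So, for small $\rho$, all routes from near $x_0$ stay in an arbitrarily thin tube around $\Gamma_0$ until they reach a small neighborhood of $\mathcal C$. By Lemma 5.3(1) they never descend appreciably. Once $\tau\le\theta_*$, they stay in the root's cluster of level $\theta_*$, which lies within $O(\ell_0)$ of $\mathcal C$.

A route starting near $x^*$ has excess above $V$ while $\tau>\theta_*$. By Lemma 5.3, it reaches that cluster within distance $o(N)$. The tree path between the two sample points lies in the union of their routes. Taking $\mathcal C$ small finishes the proof. □

*Proof of Corollary 2.4.* Choose $\mathcal C$ inside the seed disc of $x^*$, so that $o$ is a seed. At a vertex farther than $\ell_1$ from all seeds, the level at which it is joined to a seed equals $\tau$, because its pond contains no seed. So there its forest path is a route.

By the proof above, the path follows the gradient line to within $o(N)$ of the seed disc. By Lemma 5.3, it cannot afterwards move appreciably below the lowest density on this disc. For small discs, no other seed can then be reached. Finitely many neighborhoods $B(x_0,\rho)$ cover the compact set. □

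## 7 RELATED WORK

### 7.1 Level Sets and Gradient Flows

Hartigan [13], Penrose [24] and Chaudhuri et al. [7] study when single linkage and its robust variants separate the components of level sets. Stuetzle [27] cuts the minimum spanning tree to label all points. These works do not identify the limit of the tree paths.

Arias-Castro and Qiao [3] show, at the population level, that projecting from one level set to the next produces the gradient flow. This is the closest conceptual predecessor of Theorem 2.2. Graph Max Shift [2] recovers basins by explicit hill-climbing on a neighborhood graph. Theorem 2.2 concerns the unmodified tree and allows constant $\mu$, where core distances do not estimate the density consistently. Gagolewski [9] points out that ties affect the mutual reachability tree but not its hierarchy.

### 7.2 Path Distances

For a fixed power, power-weighted shortest path distances converge to a conformal metric [14, 18]. Minimum spanning tree paths correspond to infinite power, which these results do not cover. Planar scaling limits of minimum spanning trees are studied in homogeneous settings in [1, 11].

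### 7.3 Percolation

Section 4 follows the program of Kesten [15], and Lemma 4.5 adapts an induction of Garban, Pete and Schramm [10]. For the Boolean model, which is the case $\mu=1$, quasi-multiplicativity and near-critical relations are treated in [5, 19]. For core points, exploring a cluster reveals points that may belong to other clusters. Appendix A therefore separates arms without such an exploration.

The length $L$ is the analogue of the front width in gradient percolation [22]. The induction in Lemma 5.2 is in the spirit of Gouéré [12].

## 8 CONCLUSION

For smooth planar densities and $\mu\le n^{1/4-\gamma}$, the tree behind the dc-dist encodes the gradient flow toward nondegenerate modes, whichever way ties are broken. This adds mode-seeking to the methods connected in [4]. Just above $n^{1/4}$, ties can move the paths by a macroscopic distance.

Three questions remain open: the range $\mu=n^{1/4-o(1)}$, the behavior of particular tie-breaking rules above the threshold, and dimensions three and higher. The proof of Theorem 2.2 uses planarity in an essential way.

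## A PROOF OF LEMMA 4.1

We omit the superscript $u$. The event defining $p_k(a,b)$ says that $2k$ paths of alternating colors, called *arms*, cross the annulus. We use two tools.

*Gluing.* Split the plane into $Z$, $Z^+$ and $Z^-$. Let $E^+,H^+$ be increasing events and $E^-,H^-$ decreasing events. Suppose $E^\pm$ depends on the points in $Z\cup Z^\pm$, and $H^\pm$ on those in $Z^\pm$. Conditioning on $Z$ and using FKG gives
$$\Pr(E^+\cap E^-\cap H^+\cap H^-)\ge\Pr(E^+\cap E^-)\Pr(H^+)\Pr(H^-).$$

*Counting.* For $100\le s\le CR$, the number of components crossing $A(s,2s)$ has a uniformly exponential tail. Indeed, a segment of length $10$ in the middle of the annulus meets $O(1)$ occupied components, since each of them contains a nearby disc. By their cyclic order, $j$ crossing components therefore yield $cj$ occupied crossings of a middle annulus at mutual distance above $10$. These crossings use disjoint sets of points, so BK and RSW apply. Vacant crossing components alternate with occupied ones.

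### A.1 Separating the arms

Fix $2k$ equally spaced, disjoint closed sectors, where $k\in\{2,3\}$. Arms are *docked outside* if the $j$-th arm stays in the $j$-th sector beyond radius $b/2$. They are *docked inside* if this holds within radius $2a$.

**Lemma A.1.** *For $s_0\le a\le b\le CR$, each kind of docked arms has probability at least $c\,p_k(a,b)$.*

*Proof.* We treat the outside; the inside is the same with radii reversed. Fix a small $\eta>0$ and a large scale $s$. Write $A_\rho=A(s,\rho)$, with $\rho$ uniform in $[3s,4s]$. The *trace* of a component of $A_\rho$ is its intersection with the outer circle.

*Step 1: mergers are rare.* For small $\zeta$, consider the annuli $A(x;\zeta s,2\zeta s)\subset A_{6s}$ with $x\in\zeta s\mathbb Z^2$. Call their crossing components *markers*. For fixed $\zeta$, the number of markers is tight. As the outer radius grows, components containing markers merge at most that many times. So the probability of such a merger within $ts$ of $\rho$ tends to zero with $t$, uniformly in $s$ and $\mu$.

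*Step 2: traces of one color are far apart.* For small $\kappa$, condition on $\rho$ and on the points in $B(\rho-30\kappa s+2)$. Fix two crossing components of $A_{\rho-30\kappa s}$ with the same color. Let $q$ be the conditional probability that both are joined in $A_\rho$ to the outer circle within $\kappa s$ of a common point. We claim that they merge by radius $\rho+30\kappa s$ with conditional probability at least $cq^4$.

Suppose first that the common point lies in some fixed arc of length $4\kappa s$ with probability at least $q/20$. Each component reaching the $\kappa s$-neighborhood of this arc is a monotone event. Add a circuit around the arc in the unexposed region. FKG and RSW give a merger with probability at least $cq^2$.

Otherwise there are four arcs, separated by gaps of at least $4\kappa s$, each containing the common point with probability at least $q/20$. By FKG, with probability at least $cq^4$, one component reaches the neighborhoods of the first and third arcs, and the other reaches those of the second and fourth. By planarity they have then merged.

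The number of pairs is tight. So, by Step 1, for small $\kappa$ the following has probability at least $1-\eta/3$: distinct crossing components of $A_\rho$ of the same color have traces at least $\kappa s$ apart.

*Step 3: a good scale.* Choose $\zeta\ll\kappa$. By RSW, with probability at least $1-\eta/3$, no path of one color and diameter $\kappa s/100$ stays within $20\zeta s$ of the outer circle. Then choose $t\ll\zeta$. By Step 1, with probability at least $1-\eta/3$, no components containing markers merge between radii $\rho-ts$ and $\rho$. Fix $\rho$ such that these two events and the event of Step 2 hold together with probability at least $1-\eta$. Call the scale $s$ *good* when they hold.

Suppose $s$ is good and $2k$ arms run from radius $a\le s$ to radius $6s$. The crossing components of $A_\rho$ alternate in color, and the arcs spanned by their traces tile the circle. Each arc separates two distinct components of one color, so it has length at least $\kappa s$.

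For each arm, take the component in which it first reaches the outer circle. Pick a point $y_j$ of its trace near the clockwise end. These points are at least $\kappa s/2$ apart. Within $B(y_j,\kappa s/50)$, the point $y_j$ is joined to a marker inside $A_{\rho-ts}$. Since no merger occurs, this marker is joined to the arm within $A_{\rho-ts}$. For the same reason, earlier excursions of the arm can be shortcut within $A_{\rho-ts}$.

We obtain arms that end at the $y_j$ and lie in $B(\rho-ts)\cup B(y_j,\kappa s/50)$. Call this event $S(s)$. Fix the $y_j$ to precision $ts/100$, at a cost depending only on $\eta$. Glue a circuit of radius between $ts/10$ and $ts/2$ around each $y_j$, and continue along disjoint tubes into the sectors. This gives
$$\Pr(\text{docked})\ge c(\eta)\,(s/b)^{C_0}\Pr(S(s)),$$
where $C_0$ does not depend on $\eta$.

*Step 4: summation.* Consider the scales $s_j=20^{-j}b\ge a$ for $1\le j\le j_*$. They are good independently. Splitting according to the first good one gives
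$$p_k(a,b)\le\eta^{j_*}+\sum_{j\le j_*}\eta^{j-1}\Pr(S(s_j)).$$
By RSW, docked arms have probability at least $c(a/b)^{C_0}$. Now fix $\eta<20^{-C_0}/2$, and take $s_0$ so large that all lengths used above exceed $100$. The series converges and proves the lemma. □

### A.2 The four estimates

*(1)* Glue arms in $A(a,s/2)$, docked outside, to arms in $A(2s,b)$, docked inside. Docking also shows that changing a radius by a bounded factor changes $p_k$ by a bounded factor. This covers the cases where $s/a$ or $b/s$ is bounded.

*(2)* Consider the model on a torus of side about $8b$, cut into squares of side $a/2$. Let $E$ be the event that an occupied loop winds horizontally. By RSW, $\operatorname{Var}(1_E)\ge c$.

We can decide $E$ by exploring the occupied components that meet a random vertical line. By RSW, this reveals each square with probability at most $C(a/b)^\alpha$. If resampling a square changes $E$, two components cross the annulus of radii $a,b$ around it. Otherwise the loop could be rerouted around the square.

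The OSSS inequality [23] bounds the variance by the sum, over squares, of the probability of being revealed times the probability that resampling changes the outcome. Hence
$$c\le C(a/b)^\alpha(b/a)^2p_2(a,b).$$

*(3)* Dock six arms inside. Extend the three vacant ones along their sectors to a vacant circuit in $A(a/8,a/4)$. This configuration has probability at least $cp_3(a,b)$.

Consider its translates to the points of $4a\mathbb Z^2\cap B(b/8)$. Each occurrence determines three distinct occupied components of $B(b/2)$ that cross $A(b/4,b/2)$. Each of the three can be reached from the vacant circuit by a segment in its own sector that avoids the other two. Since $K_{3,3}$ is not planar, a triple of components arises from at most two centers. The expected number of triples is bounded, so $(b/a)^2p_3(a,b)\le C$.

*(4)* Fix $z$ in the central part of the square. By docking, with probability at least $cp_2(s_0,R)$, four arms leave $B(z,s_0)$, with the occupied ones ending at the left and right sides and the vacant ones at the top and bottom.

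Vary the intensity in $D=B(z,s_0+2)$ monotonically through $\lambda(u+v)$ for $|v|\le v_0$. Consider three conditions:

- $B(z,s_0)$ is vacant at $v=-v_0$;
- it is occupied at $v=v_0$;
- the count in $D$ stays within $C\sqrt\mu$ of its mean throughout.

For large constants $v_0$ and $C$, these hold with probability as close to one as we wish. They are independent of the arms beyond radius $s_0+4$, which have probability at most $Cp_2(s_0,R)$. So they hold together with the four arms with probability at least $cp_2(s_0,R)$.

On this event, a point arriving in $D$ creates the crossing while the count is typical. For typical counts, the likelihood ratio between the parameters $u+v$ and $u$ in $D$ is bounded. By the Mecke formula, $D$ contributes at least $cp_2(s_0,R)$ to the derivative at $u$. Summing over $cR^2$ disjoint discs finishes the proof. □
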